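# Optimal variance reduction for Gaussian variational inference on the Bures–Wasserstein manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance reduction in variational inference relies on the principle that a good approximation of the target is also a good control variate. We determine how much this principle can deliver for well-conditioned log-concave targets in dimension $d$. We measure the misfit of the Gaussian approximation by three numbers: the optimal KL divergence $s_0$, the Fisher divergence $s_1$ at the optimum, and the Hessian variance $s_2$. We prove that, up to logarithmic factors, the minimax number of queries needed for accuracy $\varepsilon$ is
$$\min\{\,1+s_2/\varepsilon,\;\; d\,(1+s_1/\varepsilon),\;\; d^2(1+s_0/\varepsilon)\,\}.$$
Without Hessian access, the first term is removed. One forward-backward algorithm attains this bound, with an estimator that needs no knowledge of the three numbers. The lower bound covers all adaptive randomized algorithms, even when a query returns derivatives of every order. Consequently, closeness in KL divergence gives no polynomial speedup over plain Monte Carlo with Hessians until the divergence falls below $1/d$. Below that threshold the Hessian noise can be removed, and the speedup is unbounded.

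## 1 Introduction

Gaussian variational inference (VI) replaces a target $\pi\propto\exp(-V)$ on $\mathbb R^d$ by
$$\hat\pi=\mathcal N(\hat m,\hat\Sigma)=\operatorname*{arg\,min}_{\mu\in\mathrm{BW}(\mathbb R^d)}\mathcal F(\mu),\qquad \mathcal F(\mu):=D_{\mathrm{KL}}(\mu\Vert\pi),$$
where $\mathrm{BW}(\mathbb R^d)$ is the Bures–Wasserstein (BW) manifold of non-degenerate Gaussians. Lambert et al. (2022) and Diao et al. (2023) compute $\hat\pi$ by discretizing the gradient flow of $\mathcal F$. Each step uses Monte Carlo estimates of $\mathbb E_\mu\nabla V$ and $\mathbb E_\mu\nabla^2V$. For well-conditioned targets, the forward-backward version (SGVI) reaches squared Wasserstein error $\varepsilon$ with about $d/\varepsilon$ queries (see also Kim et al., 2026).

Luu et al. (2025) subtract the score of $\mu$ from the gradient estimator, reasoning that $\mu$ comes to resemble $\pi$. Their method, SVRGVI, gains orders of magnitude in experiments, while their bounds gain constant factors. They also identify an obstacle: the same construction leaves the Hessian estimator unchanged, so its noise remains.

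This leaves two questions. Can the Hessian noise be removed when $\pi$ is close to a Gaussian? And for a given degree of closeness, what is the best that any method can do, including higher-order control variates, quasi-Monte Carlo and adaptive quadrature?

We answer both. When closeness is measured by $\mathcal F(\hat\pi)\le\Delta$, the best squared error attainable with $N$ second-order queries is as follows, up to logarithms.

| | $N\ll d$ | $d\ll N\ll d^2$ | $N\gg d^2$ |
|---|---|---|---|
| $\Delta\ge 1/d$ | $d/N$ | $d/N$ | $d/N$ |
| $\Delta\le 1/d$ | $d/N$ | $\sqrt{d\Delta}\cdot d/N$ | $d\Delta\cdot d/N$ |

The first row is the rate of SGVI. Thus targets within total variation $d^{-1/2}$ of a Gaussian can be as hard as arbitrary ones. In the second row, the optimal method relies on Hessians, then gradients, and finally function values as its budget grows.

**Contributions.** We introduce an estimator that confines the SVRGVI estimate to confidence balls built from lower-order information (Sect. 3). We then prove:

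- **Thm. 1.** On every target, the resulting algorithm attains the complexity in the abstract.
- **Thm. 2.** For every feasible triple $(s_0,s_1,s_2)$, no algorithm improves this complexity by more than logarithmic factors.

Thm. 2 is the main result. It holds as long as $\varepsilon$ and $s_0$ are not exponentially small in $d$.

## 2 Background

Fix $0<\alpha<1<\beta$. Let $\mathcal V$ be the set of $V\in C^\infty(\mathbb R^d)$ with
$$\alpha I\preceq\nabla^2V\preceq\beta I,\qquad \Vert\nabla V(0)\Vert\le\sqrt d .$$
The second condition only locates the mode roughly. Positive constants $c,C$ depend only on $\alpha,\beta$ and may change between lines. Norms are Euclidean or Frobenius unless marked "op". We write $\gamma=\mathcal N(0,I)$, and $\xi,\xi'$ denote independent draws from $\gamma$.

### 2.1 Bures–Wasserstein geometry

Let $\mathcal S^d$ be the symmetric matrices. We represent $\mu=\mathcal N(m,\Sigma)$ by $\omega=(m,R)\in\mathbb R^d\times\mathcal S^d$, where $R=\Sigma^{1/2}$. With $|A|=(A^\top A)^{1/2}$, Araki & Yamagami (1981) show that
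$$\big\Vert\,|A|-|B|\,\big\Vert\le\sqrt2\,\Vert A-B\Vert .\tag{1}$$
The Bures distance is $\min_O\Vert R-OR'\Vert$ over orthogonal $O$. Hence
$$W_2(\mu,\mu')\le\Vert\omega-\omega'\Vert\le\sqrt2\,W_2(\mu,\mu').\tag{2}$$

Up to a constant, $\mathcal F(\omega)=\mathbb EV(m+R\xi)-\log\det R$. Since $\mathbb E\Vert u+A\xi\Vert^2=\Vert u\Vert^2+\Vert A\Vert^2$, the first term inherits the Hessian bounds of $V$ (Domke, 2020). So $\mathcal F$ is $\alpha$-strongly convex in $\omega$, and it is $C$-smooth where $R\succeq cI$. The optimum satisfies
$$\mathbb E_{\hat\pi}\nabla V=0,\qquad \mathbb E_{\hat\pi}\nabla^2V=\hat\Sigma^{-1}.\tag{3}$$

### 2.2 Stochastic Gaussian VI

Given estimates $b_k$ of $\mathbb E_{\mu_k}\nabla V$ and $S_k$ of $\mathbb E_{\mu_k}\nabla^2V$, the forward-backward step is
$$m_{k+1}=m_k-\eta b_k,\qquad R_{k+1}=\mathsf j\big(|R_k(I-\eta S_k)|\big),\qquad \mathsf j(t)=\tfrac12\big(t+\sqrt{t^2+4\eta}\big).\tag{4}$$
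Here $\mathsf j$ acts on eigenvalues. With exact expectations and $\eta\le1/\beta$, Diao et al. (2023, Lem. 5.1) give
$$W_2^2(\mu_{k+1},\hat\pi)\le(1-\alpha\eta)\,W_2^2(\mu_k,\hat\pi).\tag{5}$$
SVRGVI with coefficient one draws $X\sim\mu_k$ and uses $b_k=\nabla V(X)-\Sigma_k^{-1}(X-m_k)$ and $S_k=\nabla^2V(X)$.

### 2.3 Queries and misfit

A *query of order* $p\in\{1,2,\dots,\infty\}$ at $x$ returns $V(x)$ and all derivatives up to order $p$, exactly. An algorithm makes at most $N$ queries and returns a Gaussian. It may be randomized and adaptive, and its computation is unrestricted.

The *profile* $s=(s_0,s_1,s_2)$ of a target is
$$s_0=\mathcal F(\hat\pi),\qquad s_1=\mathbb E_{\hat\pi}\Vert\nabla V(X)-\hat\Sigma^{-1}(X-\hat m)\Vert^2,\qquad s_2=\sup_\mu\mathbb E_\mu\Vert\nabla^2V-\mathbb E_\mu\nabla^2V\Vert^2,$$
where the supremum is over Gaussians with covariance at most $I/\alpha$. The Fisher divergence $s_1$ is the variance of the SVRGVI gradient estimator at the optimum. The number $s_2$ is the largest variance of its Hessian estimator. We set
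$$Q_p(s,\varepsilon)=\min_{0\le q\le\min\{p,2\}}d^{\,2-q}\Big(1+\frac{s_q}{\varepsilon}\Big).$$

## 3 Nested variance-reduced Gaussian VI

Fix $\mu=\mathcal N(m,R^2)$. Up to a constant, $\log(\mu/\pi)$ in standardized coordinates is
$$f(\xi)=V(m+R\xi)-\tfrac12\Vert\xi\Vert^2 .$$
Step (4) requires
$$\theta(f):=(\mathbb E_\gamma\nabla f,\ \mathbb E_\gamma\nabla^2f)=\big(R\,\mathbb E_\mu\nabla V,\ R(\mathbb E_\mu\nabla^2V)R-I\big).$$
Gaussian integration by parts gives three unbiased estimators:
$$\begin{aligned}
Y_0&=(f(\xi)-f(\xi'))\,(\xi,\ \xi\xi^\top-I),\\
Y_1&=\big(\nabla f(\xi),\ \operatorname{sym}(\nabla f(\xi)\xi^\top)\big),\\
Y_2&=\big(\nabla f(\xi),\ \nabla^2f(\xi)\big).
\end{aligned}$$
These are the score-function estimator with a baseline (cf. Salimans & Knowles, 2013), the estimator of Roeder et al. (2017), and the SVRGVI estimator.

Choosing the one with the smallest empirical variance is unsafe. A Hessian can take the same misleading value at every sampled point and compensate on a rare set. We instead use lower-order estimators to check higher-order ones.

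**Lemma 1.** *Let $Z_0,Z_1,Z_2$ be i.i.d. vectors with mean $\theta$ and covariance $\Gamma$. Let $B$ be the closed ball with centre $Z_0$ and radius $\rho=\max_{i=1,2}\Vert Z_i-Z_0\Vert$. Then*
$$\mathbb E\rho^2\le4\operatorname{Tr}\Gamma,\qquad \mathbb E\operatorname{dist}(\theta,B)^2\le2\Vert\Gamma\Vert_{\mathrm{op}}.$$

The proof is in Appendix A.1. The projection $P_B$ onto $B$ is nonexpansive, so every $y$ satisfies
$$\Vert P_By-\theta\Vert\le\operatorname{dist}(\theta,B)+\min\{\Vert y-\theta\Vert,\,2\rho\}.\tag{6}$$
Projection therefore keeps the better of two errors. Its price is governed by the *operator norm* of $\Gamma$, which for $Y_0$ and $Y_1$ carries no power of $d$.

> **Algorithm 1: Nested variance-reduced Gaussian VI**
>
> **Input:** order $p\in\{1,2\}$, batch size $n$, number of steps $T$. Set $\mu_0=\gamma$ and $\eta=1/(2\beta)$.
>
> **For** $k=0,\dots,T-1$:
> 1. Draw three independent batches of $n$ pairs $(\xi,\xi')$. For $q\le p$, let $Z_{q,0},Z_{q,1},Z_{q,2}$ be the batch averages of $Y_q$ at $\mu_k$.
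> 2. For $q=0,1$, form the ball $B_q$ of Lem. 1. Set $(\tilde g,\tilde H)=P_{B_0}P_{B_1}Z_{p,0}$.
> 3. Set $b_k=R_k^{-1}\tilde g$. Let $S_k$ be $R_k^{-1}(\tilde H+I)R_k^{-1}$ with eigenvalues clipped to $[\alpha,\beta]$.
> 4. Apply (4).
>
> **Output:** $\mu_T$.

**Computational cost.** An iteration uses $6n$ queries and $O(nd^2+d^3)$ arithmetic operations, the same order as minibatch SVRGVI. The projections cost $O(d^2)$.

## 4 Theory

We first determine which profiles can occur.

**Lemma 2.** *Every $V\in\mathcal V$ satisfies*
$$2\alpha s_0\le s_1,\qquad \alpha s_1\le s_2\le\beta^2d,\qquad s_1^2\le8(\beta/\alpha)\,s_0s_2 .$$

The proof is in Appendix A.2. The last inequality bounds the variance of the SVRGVI gradient estimator at $\hat\pi$ by $C\sqrt{d\,\mathcal F(\hat\pi)}$.

Call $\sigma=(\sigma_0,\sigma_1,\sigma_2)$ *admissible* if
$$0<\sigma_0\le\sigma_1\le\sigma_2\le d\qquad\text{and}\qquad\sigma_1^2\le\sigma_0\sigma_2 .$$
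By Lem. 2, the profile of every non-Gaussian target is admissible up to constant factors. Let $\mathcal V(\sigma)$ consist of the $V\in\mathcal V$ with $s_q\le\sigma_q$ for $q=0,1,2$.

**Theorem 1 (Upper bound).** *Let $V\in\mathcal V$ have profile $s$, let $p\in\{1,2\}$ and $\varepsilon>0$, and set $L=\log(ed/\min\{1,\varepsilon\})$. If $n\ge CL^3Q_p(s,\varepsilon)$ and $T\ge CL$, then Alg. 1 satisfies*
$$\mathbb EW_2^2(\mu_T,\hat\pi)\le\varepsilon,\qquad \mathbb E\mathcal F(\mu_T)-\mathcal F(\hat\pi)\le\varepsilon .$$
*In particular, $CL^4Q_p(s,\varepsilon)$ queries suffice.*

The proof is in Appendix A.3. Alg. 1 takes only a budget as input, and it spends that budget nearly optimally for all profiles at once.

**Theorem 2 (Lower bound).** *Let $\sigma$ be admissible, let $1\le p\le\infty$, and set $L=\log(ed/\min\{1,\varepsilon,\sigma_0\})$. Assume $0<\varepsilon\le cd$ and $L\le cd$. Suppose an algorithm uses $N$ queries of order $p$ and its output satisfies $\mathbb EW_2^2(\mu,\hat\pi)\le\varepsilon$ for all $V\in\mathcal V(\sigma)$. Then*
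$$N\ge c\,L^{-8}\,Q_p(\sigma,\varepsilon).$$

By strong convexity, the same bound holds for the objective gap.

The proof is in Appendices A.4–A.7. We hide a random quadratic under a random spherical polynomial of degree $\ell$ and variance $a$. The resulting profile is roughly $(a,\ell a,\ell^2a)$. For any query points, however clustered, we construct a small change of the polynomial that cancels a change of the quadratic at all those points.

**Remark 1.** On these targets, the variances of $Y_0,Y_1,Y_2$ are roughly $d^2a$, $d\ell a$ and $\ell^2a$. They coincide at $\ell=d$, where a bounded Hessian permits $a\approx1/d$. This explains the threshold in the introduction.

## 5 Examples

We give three analytical consequences and report no numerical experiments. Logarithmic factors are suppressed, and the parameters lie in the range of Thm. 2.

**Targets close in KL divergence.** Suppose only that $\mathcal F(\hat\pi)\le\Delta\le d$. Apply Thm. 1 with Lem. 2, and Thm. 2 with $\sigma=(\Delta,\sqrt{d\Delta},d)$. For $p\ge2$, the complexity is
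$$\min\Big\{\frac d\varepsilon,\quad d+\frac{d^{3/2}\sqrt\Delta}{\varepsilon},\quad d^2+\frac{d^2\Delta}{\varepsilon}\Big\}.$$
This gives the table in Sect. 1. For $p=1$, the first term is absent. So when $\Delta\ge1/d$, first-order methods benefit from a good fit, but only through $\sqrt\Delta$.

**Targets close in Fisher divergence.** Suppose only that $s_1\le J\le d$, and take $\sigma=(J,J,d)$. For $p\ge2$, the complexity is $\min\{d/\varepsilon,\ d+dJ/\varepsilon\}$. Even if the score control variate reduces the gradient variance from order $d$ to order one, the worst-case complexity remains that of SGVI.

**Targets with Lipschitz Hessian.** If $\nabla^2V$ is $L_H$-Lipschitz in operator norm, then $s_2\le L_H^2d^2/\alpha$. Thm. 1 gives $1+L_H^2d^2/\varepsilon$ second-order queries or $d+L_H^2d^3/\varepsilon$ first-order queries. This recovers the bounds of Park et al. (2026) at fixed condition number.

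## 6 Discussion

The closest upper bounds are those of Kim et al. (2024), who control the estimator of Roeder et al. (2017) through a Fisher-type divergence, and of Park et al. (2026). Taken separately, the cases $q=1,2$ of Thm. 1 are close to their results. Geffner & Domke (2020) study selection among gradient estimators. Our combination draws on Lepski (1990), on confidence sets spanned by batch estimates (Kuchibhotla et al., 2024), and on the stability of means under conditioning (Steinhardt et al., 2018).

The closest lower bound is also due to Park et al. (2026). They show that $\kappa^{1-o(1)}$ queries are needed at fixed accuracy, where $\kappa=\beta/\alpha$. Thm. 2 concerns dimension, accuracy and misfit at fixed $\kappa$.

Our proof uses several classical ideas. Disjoint cells go back to Bakhvalov (1959). Gaussian conditioning under adaptive queries is standard in information-based complexity (Traub et al., 1988). Low-rank arguments for squared kernels appear in Vybíral (2020) and Hinrichs et al. (2021). Identity (13) is a special case of an identity of Newman & Shapiro (1966).

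We do not determine the dependence on $\kappa$ or the exact logarithmic factors. The lower bound is a worst case over targets with a given profile, so additional model structure can still help.

## 7 Conclusion

For well-conditioned targets, three measures of misfit determine the minimax value of variance reduction in Gaussian VI. The Hessian noise observed by Luu et al. (2025) is unavoidable on KL neighbourhoods of the Gaussians of radius at least $1/d$. On smaller neighbourhoods it can be removed, at the optimal rate, by checking the Hessian estimate against gradients and function values.

## A Theory

### A.1 Proof of Lemma 1

The first bound follows from $\rho^2\le\Vert Z_1-Z_0\Vert^2+\Vert Z_2-Z_0\Vert^2$.

Let $\nu$ be the common law. The barycentre $b$ of $\nu$ conditioned on $B$ lies in $B$. For a unit vector $u$, Jensen's inequality gives $\langle u,b-\theta\rangle^2\le\Vert\Gamma\Vert_{\mathrm{op}}/\nu(B)$. Hence $\operatorname{dist}(\theta,B)^2\le\Vert\Gamma\Vert_{\mathrm{op}}/\nu(B)$.

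Given $Z_0$, let $F$ be the distribution function of $\Vert Z_1-Z_0\Vert$. Then $\nu(B)=\max_{i=1,2}F(\Vert Z_i-Z_0\Vert)$, so $\mathbb P(\nu(B)\le t)\le t^2$. Therefore $\mathbb E[1/\nu(B)]\le2$. ∎

### A.2 Proof of Lemma 2

The first inequality is the log-Sobolev inequality for $\pi$, and $s_2\le\beta^2d$ is immediate.

Let $v(x)=\nabla V(x)-\hat\Sigma^{-1}(x-\hat m)$. By (3), both $v$ and $\nabla v$ have mean zero under $\hat\pi$, and $\mathbb E_{\hat\pi}\Vert\nabla v\Vert^2\le s_2$. The Gaussian Poincaré inequality gives $\alpha s_1\le s_2$. Integration by parts gives
$$\mathbb E_{\hat\pi}\langle\nabla V,v\rangle=s_1+\mathbb E_{\hat\pi}\operatorname{div}v=s_1.$$

For $0\le t\le1/(2\beta)$ we have $\Vert t\nabla v\Vert_{\mathrm{op}}\le1/2$, so $x\mapsto x-tv(x)$ is a diffeomorphism. Using $-\log(1-u)\le u+u^2$ for $|u|\le1/2$,
$$\begin{aligned}
0\le D_{\mathrm{KL}}\big((\mathrm{id}-tv)_\#\hat\pi\,\Vert\,\pi\big)&=s_0+\mathbb E_{\hat\pi}\big[V(X-tv)-V(X)-\log\det(I-t\nabla v)\big]\\
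&\le s_0-ts_1+\tfrac12\beta t^2s_1+t^2s_2\\
&\le s_0-\tfrac34ts_1+t^2s_2 .
\end{aligned}$$
If $s_2>0$, take $t=\alpha s_1/(4\beta s_2)\le1/(4\beta)$. Then $ts_2\le s_1/4$, so $s_0\ge ts_1/2$, which is the claim. If $s_2=0$, then $s_1=0$. ∎

### A.3 Proof of Theorem 1

Write $W_k=W_2(\mu_k,\hat\pi)$ and $\tilde\theta=(\tilde g,\tilde H)$.

**Stability of the step.** We have $\mathsf j\ge\sqrt\eta$ on $[0,\infty)$ and $\mathsf j((1-\alpha\eta)\alpha^{-1/2})=\alpha^{-1/2}$. By induction, $\eta I\preceq\Sigma_k\preceq I/\alpha$.

The function $\mathsf j$ is 1-Lipschitz, and hence also 1-Lipschitz on $\mathcal S^d$ in Frobenius norm. Clipping does not increase the distance to $\mathbb E_{\mu_k}\nabla^2V$. By (1) and (2), the step taken is within $C\Vert\tilde\theta-\theta\Vert$ of the exact step. Then (5) and Young's inequality give
$$W_{k+1}^2\le(1-\alpha\eta/2)W_k^2+C\Vert\tilde\theta-\theta\Vert^2 .\tag{7}$$

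**Size of the log-density ratio.** Condition on $\mu_k$ and drop the index. Let
$$g_0=|f(\xi)-f(\xi')|,\qquad g_1=\Vert\nabla f(\xi)\Vert,\qquad v_q=\mathbb Eg_q^2 .$$
The Poincaré inequality gives $v_0\le2v_1$. The map $\omega\mapsto\nabla V(m+R\xi)-R^{-1}\xi$ is $C$-Lipschitz into $L^2(\gamma)$ on $\{R\succeq\sqrt\eta I\}$. Together with (2) and the smoothness of $\mathcal F$, this yields
$$v_1\le C(s_1+W^2),\qquad\mathcal F(\mu)\le s_0+CW^2.\tag{8}$$
The function $g_1$ is $C$-Lipschitz. For $t\ge2$, Gaussian concentration and the Gaussian $L^t$ Poincaré inequality give
$$\Vert g_1\Vert_{L^t}\le\sqrt{v_1}+C\sqrt t,\qquad \Vert g_0\Vert_{L^t}\le C\sqrt t\,\Vert g_1\Vert_{L^t}.\tag{9}$$

We claim that
$$v_0\le CL(s_0+W^2+\varepsilon)\qquad\text{if }s_1\le1.\tag{10}$$
For $W\ge1$, this follows from $v_0\le2v_1\le CW^2$.

For $W\le1$, let $h=\log(\mu/\pi)(m+R\xi)$, which equals $f$ up to a constant. By Lem. 2, (8) and (9), $\Vert h\Vert_{L^t}\le Ct$. So $\mathbb E[h^2\mathbf 1_{h>K}]\le e^{-L}\le\varepsilon$ for some $K=CL\ge1$. Also $u^2\le3K(e^{-u}-1+u)$ for all $u\le K$, and $\mathbb E[e^{-h}-1+h]=\mathcal F(\mu)$. Thus $v_0\le2\mathbb Eh^2\le6K\mathcal F(\mu)+2\varepsilon$, which proves (10).

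**Covariances of the estimators.** Let $P$ be a vector-valued polynomial in $\xi$ of degree at most two. Hypercontractivity gives $\Vert P\Vert_{L^t}\le t\Vert P\Vert_{L^2}$ for $t\ge2$. Split the expectation at $\Vert P\Vert=CL\Vert P\Vert_{L^2}$, and use Cauchy–Schwarz and (9) on the tail. For $q=0,1$, we get
$$\mathbb E[g_q^2\Vert P\Vert^2]\le Ce_q\,\mathbb E\Vert P\Vert^2,\qquad e_q:=L^2v_q+e^{-L}(1+v_1).$$

Let $\Gamma_q$ be the covariance of $Y_q$. To bound its trace, take $P=(\xi,\xi\xi^\top-I)$ for $q=0$ and $P=(1,\xi)$ for $q=1$. To bound it in a unit direction $(u,A)$, take $P=u^\top\xi+\xi^\top A\xi-\operatorname{Tr}A$ and $P=u+A\xi$, respectively. This gives
$$\operatorname{Tr}\Gamma_q\le Cd^{2-q}e_q,\qquad\Vert\Gamma_q\Vert_{\mathrm{op}}\le Ce_q\qquad(q=0,1).$$
Directly, $\operatorname{Tr}\Gamma_2\le v_1+Cs_2$.

Apply (6) twice, and use Lem. 1 and $e_0\le2e_1$. We obtain
$$n\,\mathbb E\Vert\tilde\theta-\theta\Vert^2\le C\min\{d^2e_0,\ de_1,\ e_1+s_2\},$$
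with the last entry present only if $p=2$. Consequently, for every $q\le p$,
$$n\,\mathbb E\Vert\tilde\theta-\theta\Vert^2\le CL^3d^{2-q}(s_q+W^2+\varepsilon).\tag{11}$$
For $q=1,2$, this uses (8) and Lem. 2. For $q=0$ and $s_1\le1$, it uses (8) and (10). If $s_1>1$, Lem. 2 gives $s_1\le s_1^2\le Cds_0$, so the case $q=0$ follows from the case $q=1$.

**Recursion.** Choose $q$ attaining $Q_p$, and let $n\ge C_1L^3Q_p$ with $C_1$ large. By (7) and (11),
$$\mathbb EW_{k+1}^2\le(1-\alpha\eta/4)\,\mathbb EW_k^2+C\varepsilon/C_1 .$$
By (3), $\Vert\nabla V(\hat m)\Vert\le\beta\sqrt{d/\alpha}$, so $\Vert\hat m\Vert\le C\sqrt d$ and $W_0^2\le Cd$. Iterating and using (8) gives both conclusions. ∎

### A.4 An interpolation lemma

Let $\mathcal P_m$ be the homogeneous polynomials of degree $m$ on $\mathbb R^D$, where $D\le d$. Under the inner product $\langle P,Q\rangle_*=(P(\partial)Q)(0)$, multiplication by $y_i$ is adjoint to $\partial_i$.

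On $\mathcal P_m$, put $[P,Q]=\langle P,Q\rangle_*/m!$ and $[P]^2=[P,P]$. This is the Frobenius inner product of the symmetric coefficient tensors. It satisfies $[P,\langle x,\cdot\rangle^m]=P(x)$, so any orthonormal basis has $\sum_iP_i(y)^2=\Vert y\Vert^{2m}$. Symmetrizing a tensor does not increase its norm. Hence, for orthonormal $P_i\in\mathcal P_m$ and arbitrary $Q_i\in\mathcal P_{m'}$,
$$\Big[\sum_iP_iQ_i\Big]^2\le\sum_i[Q_i]^2.\tag{12}$$
The *$p$-jet* of a function at a point consists of its value and its derivatives up to order $p$.

**Lemma 3.** *Let $\ell\ge6$ be even and let $x_1,\dots,x_N\in\mathbb R^D$ be unit vectors. Let $\mathcal O\subset\mathcal S^D$ be an orthonormal family. In each case below, there are $g_A\in\mathcal P_\ell$, $A\in\mathcal O$, with the same $p$-jets as $\Vert y\Vert^{\ell-2}y^\top Ay$ at all the $x_l$, and satisfying the stated bound.*

| | $p$ | condition for all $A\in\mathcal O$ and all $l$ | bound on $\sum_{A\in\mathcal O}[g_A]^2$ |
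|---|---|---|---|
| (a) | 1 | none | $4N(d+\ell)/\ell$ |
| (b) | 2 | $x_l^\top Ax_l=0$ | $8Nd(d+\ell)/\ell^2$ |
| (c) | 2 | $Ax_l=0$ | $8Nd^2/\ell^2$ |

*Proof of (a).* Let $m=\ell/2$ and $\Phi_x=\langle x,\cdot\rangle^m$. The operator $M_AP=m^{-1}y^\top A\nabla P$ is self-adjoint on $\mathcal P_m$, and $[\Phi_x,M_A\Phi_x]=\Vert x\Vert^{\ell-2}x^\top Ax$. Let $\Pi$ project onto the span of the $\Phi_{x_l}$, and define
$$g_A(x)=[\Phi_x,(M_A-\Pi^\perp M_A\Pi^\perp)\Phi_x].$$
Since $\Pi^\perp\Phi_{x_l}=0$, the subtracted term has zero 1-jet at each $x_l$. By (12),
$$[g_A]^2\le\Vert M_A-\Pi^\perp M_A\Pi^\perp\Vert_{\mathrm{HS}}^2\le2\Vert M_A\Pi\Vert_{\mathrm{HS}}^2 .$$
Complete $\mathcal O$ to an orthonormal basis of all $D\times D$ matrices. For $P\in\mathcal P_m$, adjointness and Euler's identity give
$$\sum_{A\in\mathcal O}[M_AP]^2\le m^{-2}\sum_{i,i'}[y_i\partial_{i'}P]^2=\frac{D+m-1}{m}[P]^2 .$$
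Sum over an orthonormal basis of the range of $\Pi$, which has at most $N$ elements.

*Proof of (b) and (c).* Let $j=\ell/2-1$ and $h(y)=y^\top Ay$. Choose an orthonormal basis of $\mathcal P_j$ whose first $N'\le N$ elements span the same space as the $\langle x_l,\cdot\rangle^j$. The remaining elements vanish at every $x_l$. Put $g_A=h\sum_{i\le N'}P_i^2$. Then
$$\Vert y\Vert^{2j}h-g_A=\sum_{i>N'}hP_i^2 .$$
Each summand has three factors vanishing at $x_l$, so its 2-jet there is zero.

Let $P=P_i$ with $i\le N'$. Since $h(\partial)\langle x_l,\cdot\rangle^j=j(j-1)h(x_l)\langle x_l,\cdot\rangle^{j-2}=0$, we have $h(\partial)P=0$. Leibniz's rule gives $h(\partial)(hP)=4y^\top A^2\nabla P+2\Vert A\Vert^2P$. Pairing with $P$,
$$\Vert hP\Vert_*^2=4\sum_{i'}\Vert(A\nabla P)_{i'}\Vert_*^2+2\Vert A\Vert^2\Vert P\Vert_*^2.\tag{13}$$
The right side is nonnegative for every $A\in\mathcal S^D$. An orthonormal basis of $\mathcal S^D$ satisfies $\sum A^2=\frac{D+1}2I$, and $\sum_{i'}\Vert\partial_{i'}P\Vert_*^2=j\Vert P\Vert_*^2$. Therefore
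$$\sum_{A\in\mathcal O}[hP]^2\le\frac{2j(D+1)+D(D+1)}{(j+1)(j+2)} .$$
Now (12) gives (b). In case (c), $A\nabla P=0$, so the term $2j(D+1)$ is absent. ∎

### A.5 Hard targets

**Lemma 4.** *There are constants $C_0,c_0$ with the following property. Suppose that $\log(ed)\le L\le cd$ and $1\le N\le e^{4L}$. Let $\ell\in[C_0L,e^{4L}]$ be even, and let $a\ge e^{-4L}$ satisfy $L^7\ell^2a\le c_0d$. Consider one of these cases.*

| | $p$ | conditions | $\varrho$ |
|---|---|---|---|
| (i) | 1 | $N>d/8$, $\ \ell\le2d$ | $d\ell a/N$ |
| (ii) | 2 | $N\le d/8$ | $\ell^2a/N$ |
| (iii) | 2 | $N\le d^2/64$, $\ \ell\ge d$ | $d\ell a/N$ |
| (iv) | 2 | $N>d^2/64$, $\ d\le\ell\le2d$ | $d^2a/N$ |

*There is a random potential $V=\frac12\Vert x\Vert^2+U$, where $U$ is smooth with bounded derivatives and $\nabla U(0)=0$, such that the following holds. For every algorithm with $N$ queries of order $p$ and output $\mu$, with probability at least $0.9$,*
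$$V\in\mathcal V,\qquad\sup_x\Vert\nabla^2U\Vert_{\mathrm{op}}^2\le\frac{CL^7\ell^2a}{d},\qquad s_0\le Ca,\qquad W_2^2(\mu,\hat\pi)\ge c\varrho .$$

*Proof.* We first fix a small constant $\delta\le\frac14\min\{1-\alpha,\beta-1\}$. We then choose $C_0,c_0$, and finally the constant in $L\le cd$. The last choice makes $d$ as large as needed.

**Construction.** In cases (i)–(iii), set $r=0$ and $\tau^2=\varrho$. In case (iv), set $\tau^2=a$ and let $r$ be least with $2^r\ge128N/d^2$. In all cases,
$$r\le CL\le d/2,\qquad \tau^2\le8\ell^2a,\qquad \tau^22^{-r}\ge\varrho/256\ge ca/N .\tag{14}$$
Write $x=(z,y)\in\mathbb R^r\times\mathbb R^D$, with $D=d-r$, and $\hat y=y/\Vert y\Vert$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,\frac12]$ and to one on $[1,\infty)$. For each *cell* $\iota\in\{\pm1\}^r$, let $\phi_\iota(z)=\prod_i\psi(r\iota_iz_i)$. If $r=0$, there is one cell and $\phi\equiv1$. These functions have disjoint supports and equal Gaussian means. The means sum to at least $\mathbb P(\min_i|z_i|\ge1/r)\ge1/5$ when $r\ge1$. Their derivatives up to order two have norm at most $CL^3$.

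Fix a smooth $\chi$ supported in $[\frac18,8]$, with $0\le\chi(t)\le t$ there and $\chi(t)=t$ on $[\frac14,4]$. Independently for each cell, let $A_\iota$ be standard Gaussian in the traceless part of $\mathcal S^D$, and let $G_\iota$ be standard Gaussian in $(\mathcal P_\ell,[\cdot,\cdot])$. Thus $\mathbb EG_\iota(y)G_\iota(y')=\langle y,y'\rangle^\ell$. Define
$$U(z,y)=\chi(\Vert y\Vert^2/D)\sum_\iota\phi_\iota(z)\big(\tau\,\hat y^\top A_\iota\hat y+\sqrt a\,G_\iota(\hat y)\big)=:U_A+U_G .$$

**Step 1: the Hessian.** Let $u(y)=\chi(\Vert y\Vert^2/D)G_\iota(\hat y)$. The covariance of $G_\iota(\hat y)$ near the diagonal is $\exp(\ell\lambda)$, where $\lambda(y,y')=\log\langle\hat y,\hat y'\rangle$.

On the diagonal, $\lambda$ and its gradient vanish. Where $\Vert y\Vert^2\asymp d$, its derivatives of order $m\le6$ along unit vectors are $O(d^{-m/2})$. So each nonzero term in a derivative of order $2i$ of $\exp(\ell\lambda)$ contains at most $i$ factors of $\ell$. Therefore
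$$\mathbb E(\partial_{w_1}\cdots\partial_{w_i}u)^2\le C(\ell/d)^i\qquad(i\le3,\ \Vert w_1\Vert=\dots=\Vert w_i\Vert=1).$$

For $i\le2$, consider the Gaussian process $(d/\ell)^{i/2}\partial_w^iu(y)$, indexed by unit $w$ and $\Vert y\Vert^2\le8D$. Its variance is bounded, and its canonical metric is at most $C(\sqrt{\ell/d}\,\Vert y-y'\Vert+\Vert w-w'\Vert)$. Its covering number at scale $t\le1$ is thus at most $(C\sqrt\ell/t)^{2d}$. Dudley's bound and Gaussian concentration give, with probability at least $1-e^{-d}$,
$$\sup_y\Vert\nabla^iu\Vert_{\mathrm{op}}\le C\sqrt{dL}\,(\ell/d)^{i/2},\qquad i=0,1,2 .$$
The same argument applies to $\hat y^\top A_\iota\hat y$ with $\ell$ replaced by $2$, since removing the trace only decreases variances.

Take a union bound over the cells. If $r=0$, only $i=2$ is needed, and we use $\tau^2\le8\ell^2a$. In case (iv), we use $\ell\asymp d$, $\tau^2=a$ and the bounds on $\phi_\iota$. In both situations, with probability at least $0.99$,
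$$\sup\Vert\nabla^2U_A\Vert_{\mathrm{op}}+\sup\Vert\nabla^2U_G\Vert_{\mathrm{op}}\le CL^{7/2}\ell\sqrt{a/d}\le\delta .\tag{15}$$

**Step 2: the KL divergence.** If $\pi\propto e^{-w}\nu$ with $\nu$ Gaussian, then
$$s_0\le D_{\mathrm{KL}}(\nu\Vert\pi)=\mathbb E_\nu w+\log\mathbb E_\nu e^{-w}.$$
In case (iv), take $\nu=\gamma$ and $w=U$. Each $U(x)$ is centred Gaussian with variance at most $128a$. Jensen's inequality bounds the expected right side by $64a$.

If $r=0$, condition on $A$ with $\Vert2\tau A/d\Vert_{\mathrm{op}}\le\delta$, a condition implied by (15). Take $\nu=\mathcal N(0,(I+2\tau A/d)^{-1})$. Then $w=U_G+w_0$, where $|w_0|\le\delta\Vert y\Vert^2/2$ and $w_0=0$ for $\Vert y\Vert^2/d\in[\frac14,4]$.

For small $\delta$, Cauchy–Schwarz and chi-square tail bounds give $\mathbb E_\nu(e^{|w_0|}-1)\le e^{-cd}\le a$. Averaging over $G$ as before bounds the expected divergence by $Ca$. In both situations, Markov's inequality gives $s_0\le Ca$ outside a further event of probability $0.01$.

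**Step 3: the queries do not determine $\bar A=2^{-r}\sum_\iota A_\iota$.** Fix the algorithm's random seed. A query at $(z,y)$ involves at most one cell $\iota$. We reveal the $p$-jet at $\hat y$ of the polynomial
$$\tau\Vert y\Vert^{\ell-2}y^\top A_\iota y+\sqrt a\,G_\iota(y),$$
which determines the answer.

These are adaptively chosen linear observations of a standard Gaussian vector. By induction over the queries, its conditional law is Gaussian, with covariance equal to the orthogonal projection onto the common kernel of the observations. This kernel is a direct sum over cells.

In case (iv), call a cell *light* if it receives at most $d^2/64$ queries. At least half the cells are light. In the other cases, call the single cell light.

For a light cell, use part (a), (c), (b), (b) of Lem. 3 in cases (i), (ii), (iii), (iv), respectively. Let $\mathcal O$ be an orthonormal basis of the traceless symmetric matrices satisfying the condition of that part. Counting constraints and substituting $\tau^2$ gives
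$$|\mathcal O|\ge d^2/10,\qquad\frac{\tau^2}{a}\sum_{E\in\mathcal O}[g_E]^2\le16d^2 .$$
The vector $(E,-\tau g_E/\sqrt a)$ lies in the kernel. So the conditional variance of $\langle A_\iota,E\rangle$ is at least $(1+\tau^2[g_E]^2/a)^{-1}$. By convexity, these variances sum to at least $|\mathcal O|/161$.

It follows that the conditional covariance of $\bar A$ has trace at least $cd^22^{-r}$ and operator norm at most $2^{-r}$. Let $\tilde A$ be any estimate based on the answers. Conditionally, $\Vert\tilde A-\bar A\Vert$ has second moment at least $cd^22^{-r}$. Its variance is at most $2^{-r}$ by the Poincaré inequality. Chebyshev's inequality gives
$$\Vert\tilde A-\bar A\Vert\ge c_1d\,2^{-r/2}\tag{16}$$
with probability at least $0.99$, for an absolute constant $c_1>0$.

**Step 4: the VI solution does determine $\bar A$.** Assume (15). The gradient of $\omega\mapsto\mathbb EU(m+R\xi)$ is $\delta$-Lipschitz and equals $\theta(U)$ at $\omega_0=(0,I)$. Strong convexity gives $\Vert\hat\omega-\omega_0\Vert\le\frac43\Vert\theta(U)\Vert$.

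At $\hat\omega$, the matrix component of this gradient equals $-(\hat R-\hat R^{-1})$. Moreover,
$$\hat R-\hat R^{-1}=2(\hat R-I)+(\hat R-I)(\hat R^{-1}-I),$$
and $\Vert\hat R^{-1}-I\Vert_{\mathrm{op}}\le\delta$ by (3). Hence
$$\Vert2(\hat R-I)+\mathbb E_\gamma\nabla^2U\Vert\le3\delta\Vert\theta(U)\Vert .\tag{17}$$

We compute $\theta(U)=\mathbb E_\gamma[U(x)\,(x,xx^\top-I)]$. For traceless $A$,
$$\mathbb E\,\hat y^\top A\hat y=0,\qquad\mathbb E[(\hat y^\top A\hat y)\,\hat y\hat y^\top]=\frac{2A}{D(D+2)} .$$
Since $U_A$ is also even in $y$, the only nonzero part of $\theta(U_A)$ is its $yy$ block. This block equals $b\tau\bar A/d$, where $b$ is deterministic and lies between two positive absolute constants. With probability at least $0.99$, $\Vert\bar A\Vert\le10d\,2^{-r/2}$.

For independent uniform directions, $\mathbb P(|\langle\hat y,\hat y'\rangle|>\frac12)\le2e^{-D/8}$. Cauchy–Schwarz therefore gives
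$$\mathbb E\Vert\theta(U_G)\Vert^2\le Cad^2\big(\mathbb E\langle\hat y,\hat y'\rangle^{2\ell}\big)^{1/2}\le Cad^2(2^{-\ell}+e^{-cd}).$$
By (14) and the assumptions on $\ell,L,N$, we have $\Vert\theta(U_G)\Vert\le\delta\tau2^{-r/2}$ with probability at least $0.99$.

Given the output $\mu=\mathcal N(m,R^2)$, let $\tilde A$ be the $yy$ block of $-2d(R-I)/(b\tau)$. Combining (2), (16) and (17),
$$2\sqrt2\,W_2(\mu,\hat\pi)\ge(bc_1-C_2\delta)\,\tau2^{-r/2},$$
where $C_2$ is absolute. For small $\delta$, (14) gives $W_2^2(\mu,\hat\pi)\ge c\varrho$. The excluded events have total probability below $0.1$. ∎

### A.6 Higher derivatives

Let $\Vert\cdot\Vert_{C^2}$ denote the supremum norm of the 2-jet.

**Lemma 5.** *Let $V$ be the random potential of Lem. 4, let $\mathcal A$ use $N$ queries of infinite order, and let $\zeta>0$. There are a random smooth $V'$ and an algorithm $\mathcal A'$ with $N$ second-order queries such that:*

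- *$\Vert V'-V\Vert_{C^2}\le\zeta$ with probability at least $0.99$;*
- *the laws of $(V,\mathcal A(V'))$ and $(V,\mathcal A'(V))$ are within $0.01$ in total variation.*

*Proof.* We may assume that $\mathcal A$ is defined on all sequences of answers and queries exactly $N$ distinct points.

Let $\tilde V=V+\zeta'e^{-\Vert x\Vert^2}P(x)$, where $P$ is an independent polynomial of degree at most $3N$ with i.i.d. standard Gaussian coefficients. Choose $\zeta'>0$ so that $\Vert\tilde V-V\Vert_{C^2}\le\zeta/2$ with probability at least $0.995$. By Hermite interpolation, given $V$, the 2-jets of $\tilde V$ at any $N$ distinct points form a non-degenerate Gaussian vector.

Let $T_x$ be the quadratic Taylor polynomial of $\tilde V$ at $x$. The algorithm $\mathcal A'$ draws $P$ and runs $\mathcal A$, answering a query at $x$ with the derivatives of $T_x$.

Take the grid $h(\mathbb Z^d+u)$, with $u$ independent and uniform on $[0,1]^d$, and set $\lambda=1/(200Nd)$. Rescale a fixed smooth partition of unity to obtain functions $\rho_g$, indexed by grid points. We choose it so that $\rho_g=1$ on the open *inner cube* of side $(1-\lambda)h$ around $g$, and $\rho_g$ vanishes outside the cube of side $2h$. Put $V'=\sum_g\rho_gT_g$. Since $\nabla^3\tilde V$ is bounded, Taylor's theorem gives $\Vert V'-\tilde V\Vert_{C^2}\to0$ almost surely as $h\to0$.

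Consider an intermediate experiment that answers a query at $x$ with the derivatives of $T_g$, for the nearest grid point $g$. It agrees with running $\mathcal A$ on $V'$ as long as all queries lie in inner cubes.

Condition on $V$, $u$ and the seed of $\mathcal A$, and encode each answer by its 2-jet at the query point. A transcript determines $N$ distinct points. By the chain rule, its density is the joint Gaussian density of the answers at those fixed points, whenever that law is non-degenerate. As $h\to0$, the mean and covariance in the intermediate experiment converge to those for $\mathcal A'$. The transcript densities therefore converge pointwise. Scheffé's lemma gives convergence in total variation, and dominated convergence removes the conditioning.

Finally, the queries of $\mathcal A'$ are independent of $u$. Some query misses the inner cubes with probability at most $Nd\lambda=0.005$. A sufficiently small $h$ gives both claims. ∎

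Under a perturbation of size $\zeta$ in $C^2$, the value $s_0$ changes by at most $2\zeta$. By strong convexity, $\hat\pi$ moves by at most $C\sqrt d\,\zeta$ in $W_2$. Taking $\zeta$ small, the four displayed conclusions of Lem. 4 in cases (ii)–(iv) extend to queries of any order, with probability at least $0.8$.

### A.7 Proof of Theorem 2

Since $Q_p\le e^{4L}$, we may assume $N\le e^{4L}$.

**Small budgets.** Suppose that $N=0$, or that $p=1$ and $N\le d/8$. Take $U=\tau x^\top Ax/d$, with $A$ standard Gaussian among traceless symmetric matrices and $\tau=c\delta\sqrt d$. With probability at least $0.99$, $\Vert\nabla^2U\Vert_{\mathrm{op}}\le\delta$. The target is then Gaussian and belongs to $\mathcal V(\sigma)$.

Every traceless symmetric matrix annihilating the query points lies in the kernel of the observations. So (16) holds with $r=0$. Since $\theta(U)=(0,2\tau A/d)$, (17) gives a worst-case expected squared error of at least $c'd$. This exceeds $\varepsilon$ if the constant in $\varepsilon\le cd$ is small. These budgets are therefore excluded.

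**Remaining budgets.** If $p=1$ and $\sigma_1\le d\sigma_0$, use row (i) below. Otherwise use the row determined by $N$.

| | budget | $t$ | $\bar\ell$ | $\bar a$ |
|---|---|---|---|---|
| (i) | $N>d/8$ | $d\sigma_1$ | $\sigma_1/\sigma_0$ | $\sigma_0$ |
| (ii) | $1\le N\le d/8$ | $\sigma_2$ | $\sigma_2/\sigma_1$ | $\sigma_1^2/\sigma_2$ |
| (iii) | $d/8<N\le d^2/64$ | $\min\{\sigma_2,d\sigma_1\}$ | $d\sigma_2/t$ | $t^2/(d^2\sigma_2)$ |
| (iv) | $N>d^2/64$ | $\min\{\sigma_2,d\sigma_1,d^2\sigma_0\}$ | $d$ | $t/d^2$ |

In every row, admissibility gives $\bar\ell\ge1$ and $\bar\ell^{\,q}\bar a\le\sigma_q$ for $q=0,1,2$. Also $\bar\ell\le e^{2L}$ and $\bar a\ge\sigma_0^2/d^3\ge e^{-3L}$.

Let $\ell$ be the least even integer with $\ell\ge\max\{\bar\ell,C_0L\}$. Set $a=c_2L^{-8}\bar a\bar\ell/\ell$, with $c_2$ a small constant. Then
$$a\le c_2L^{-8}\sigma_0,\qquad\ell a\le c_2L^{-8}\sigma_1,\qquad L^7\ell^2a\le Cc_2\sigma_2 .$$
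The corresponding case of Lem. 4 applies, together with Appendix A.6 if $p>2$, and $\varrho\ge cL^{-8}t$. On its event,
$$s_0\le Ca,\qquad s_2\le CL^7\ell^2a,\qquad s_1\le CL^{7/2}\ell a,$$
where the last bound follows from Lem. 2. For small $c_2$, the target thus lies in $\mathcal V(\sigma)$. Averaging over the random target yields
$$\varepsilon\ge cL^{-8}\,t/N .$$

In every row, $t=d^{2-q}\sigma_q$ for some $q$ with $N\ge(d/8)^{2-q}$. We can also take $q\le p$. Indeed, if $p=1$ and row (i) is not used, then $\sigma_2\ge\sigma_1^2/\sigma_0>d\sigma_1$, so $\sigma_2$ does not attain the minimum. Combining the two lower bounds on $N$,
$$N\ge cL^{-8}d^{2-q}(1+\sigma_q/\varepsilon)\ge cL^{-8}Q_p(\sigma,\varepsilon).\qquad∎$$
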